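# Recovery from a Unit Load Increase in Load-aware Spectrum Access Games: Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This letter studies the cost of restoring equilibrium in the load-aware spectrum access game of Xu et al., with $N$ cells and $M$ channels. We construct a bounded-degree network in the plane, with loads near $M/2$, and a Nash equilibrium (NE) at which one cell asks for one more channel. Every sequence of selfish improvements then needs about $NM/4$ rounds, whatever the parallel schedule and the tie-breaking rule. This is tight up to a constant factor. In a second network, one such request leaves every new NE $\Omega(NM)$ channel assignments away from the old one. On the positive side, in bounded-degree networks, cooperating cells that know their positions can reach an exact NE in $O(\log^2 M)$ rounds, if messages and local computation are unrestricted. Finally, four randomly initialized cells already need $\Omega(M)$ rounds with high probability when they play random best responses that switch as few channels as possible.

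**Index Terms**—Small cell networks, potential game, best response, convergence time, lower bound.

## I. Introduction

Distributed channel selection lets a small cell network follow changes in traffic without a central controller. Xu et al. [1] modeled it as a graphical game in which cell $n$ selects $K_n$ of the $M$ channels and tries to avoid those of its neighbors. They showed that the game has an exact potential and bounded the interference at any Nash equilibrium (NE). They also proposed an autonomous best response (BR) algorithm, in which distant cells update in parallel. They proved finite convergence, and their simulations showed fast convergence that scaled well with the network size.

However, two questions remain: i) since many cells update at once, and each may replace all of its channels, is there a better guarantee than one unit of potential per round? ii) after a small change in load, is there at least a nearby equilibrium to move to? We answer both in the negative, within the distance-based interference model of [1]. The contributions are the following.

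1. After a unit load increase at an NE, every sequence of selfish improvements can need $\frac{N-7}{2}\lfloor M/2\rfloor$ rounds. The network has maximum degree five and loads near $M/2$. Asymptotically, this is within a factor $3/2$ of an upper bound valid for all networks (Theorem 1).
2. After a unit load increase at an NE, the nearest new NE can differ in $(N-14)M/72$ channel assignments. The network has maximum degree four and loads $M/3$ and $2M/3$. This bound applies to all algorithms, including centralized ones (Theorem 2).
3. The number of rounds can be cut by cooperation. At bounded degree, with known positions and unrestricted messages and computation, $O(\log^2M)$ rounds suffice for any $N$ (Theorem 3).
4. Linear growth in $M$ also occurs from a uniformly random start on four cells, when updating cells choose at random among the best responses with the fewest switches (Theorem 4).

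The closest earlier lower bounds concern one channel per cell. There the number of moves is at most the number of edges, independently of $M$. Papp and Wattenhofer [2] gave a relay chain that forces $\Omega(N)$ steps and dense graphs that force $\Omega(N^{2-\epsilon})$ steps; see [3] for random starts. A similar degree-three chain appears in Balliu et al. [4]. We borrow the relay chain, but it cannot give Theorem 1 alone, because a best response may pass any number of channels along it together. The new element is a pair of cells with slightly different loads that admits only one exchange at a time.

For players that choose several resources and all interact, best responses converge in polynomial time [5]. Harks et al. [6] showed that a player's optimal choice changes little under a unit change in demand, and used this to rebuild equilibria one unit at a time. Theorem 2 shows that equilibria on an interference graph have no such proximity. We know of no earlier lower bound for this game that grows with $M$ on a fixed network.

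Section II states the model. Section III proves the two worst-case bounds and gives the cooperative algorithm. Section IV treats random initialization, and Section V concludes.

## II. System Model and Problem Formulation

We use the model of [1]. The cells form a set $\mathcal N$ of $N$ points in the plane. Two cells are neighbors if their distance is less than $d_0$. The resulting graph has edge set $E$ and maximum degree $\Delta$, and $\mathcal J_n$ is the set of neighbors of $n$. The channel set $\mathcal M$ has size $M$. Cell $n$ has load $K_n$ and chooses an action $a_n\subseteq\mathcal M$ with $|a_n|=K_n$.

The interference of cell $n$ on channel $c$, and its total interference, are

$$I_n(c)=|\{j\in\mathcal J_n: c\in a_j\}|,\qquad s_n=\sum_{c\in a_n}I_n(c).$$

A cell is *content* if no other action lowers $s_n$. Equivalently,

$$I_n(c)\le I_n(c')\quad\text{for all } c\in a_n,\ c'\notin a_n. \tag{1}$$

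A profile is an NE if all cells are content. Define

$$\Psi(a)=\sum_{\{n,j\}\in E}|a_n\cap a_j|,\qquad H(a,a')=\sum_{n\in\mathcal N}|a_n\triangle a'_n|.$$

A unilateral move by $n$ changes $\Psi$ and $s_n$ by the same amount [1, Theorem 1]. By [1, Theorem 2], every NE $a$ satisfies

$$\Psi(a)\le\sum_{\{n,j\}\in E}\frac{K_nK_j}{M}. \tag{2}$$

**Definition 1 (Arrival).** An *arrival* at cell $n$ increases $K_n$ by one. The cell then takes any best response of the new size.

**Definition 2 (Improvement process).** In each round of an *improvement process*, a nonempty set of pairwise non-neighboring cells moves, and each of them strictly lowers its own interference. The process stops at an NE.

The standard and autonomous BR algorithms of [1] are improvement processes. So is any variant with another contention mechanism or tie-breaking rule, or with better responses in place of best responses. We ask how many rounds, and how large a change $H$, one arrival can make necessary.

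## III. Lower Bounds and Cooperative Recovery Algorithm

### A. Recovery Time of Improvement Processes

**Theorem 1.** *(i) Let $M\ge4$ and $N=8r+25$ with an integer $r\ge3$. There is a network of $N$ cells with $\Delta=5$, loads within one of $\lfloor M/2\rfloor$, and an NE such that, after one arrival at a suitable cell, every improvement process takes at least*

$$\frac{N-7}{2}\Big\lfloor\frac M2\Big\rfloor=\frac{|E|-2}{3}\Big\lfloor\frac M2\Big\rfloor$$

*rounds.*

*(ii) In any network, after one arrival at any NE, every improvement process takes at most $|E|M/4+\Delta$ rounds.*

*Proof:* We prove (i) in five steps.

*Step 1: the network.* Let $d_0=1.3$ and $\ell=4r+9$. There are three kinds of cells.

- The *path cells* $p_1,\dots,p_\ell$ are the integer points on the boundary of $[-r,r]\times[-5,0]$, except the origin. They are numbered clockwise from $p_1=(1,0)$ to $p_\ell=(-1,0)$.
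- The two *selectors* are $u=(0,0.7)$ and $w=(0,-0.7)$.
- The *anchors* form five rows and three pairs. The rows are $(i+0.3,1.2)$ for $1\le i\le r$; $(-i,1)$ for $2\le i\le r$; $(\pm(r+1),-i)$ for $1\le i\le4$; and $(i,-6)$ for $|i|\le r$. The pairs are $\{(0,1.7),(0,2.7)\}$, $\{(0,-1.7),(0,-2.7)\}$ and $\{(1.3,-1.2),(1.3,-2.2)\}$.

Every squared distance between two cells is at most $1.53$ or at least $1.93$, whereas $d_0^2=1.69$. The graph is therefore as follows.

- The path cells induce the path $p_1\cdots p_\ell$. The selectors are not adjacent to each other, and their path neighbors are $p_1$ and $p_\ell$.
- Cell $p_1$ has two anchor neighbors and $p_\ell$ has none. Every other path cell, and each selector, has one.
- Each row or pair of anchors induces a path. Every anchor has at least one anchor neighbor and at most one other neighbor.

Counting gives $N=2\ell+7$, $|E|=3\ell+2$ and $\Delta=5$. The graph is bipartite. Indeed, $\ell$ is odd, each row forms a ladder with a segment of the path, and each pair is attached by a single edge.

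*Step 2: a change of variables.* Put $b_n=a_n$ on the side of the bipartition that contains $u$ and $w$. Put $b_n=\mathcal M\setminus a_n$ on the other side. If $n$ is on the first side and $j\in\mathcal J_n$, then

$$|a_n\cap a_j|=|b_n|-|b_n\cap b_j|.$$

The sizes $|b_n|$ are fixed by the loads. Hence every cell $n$ seeks to maximize the total *score* of the channels in $b_n$, where the score of $c$ is $|\{j\in\mathcal J_n:c\in b_j\}|$. We say that $n$ *holds* $b_n$, and write $B+x$ and $B-y$ for adding and removing one channel.

Let $q=\lfloor M/2\rfloor$, and partition $\mathcal M$ into $X$ and $Y$ with $|Y|=q$. Every anchor holds $X$. At an anchor, channels of $X$ then score at least one and channels of $Y$ score at most one. So no anchor ever moves.

*Step 3: the equilibrium.* Fix $y\in Y$. Let $w$ hold $Y-y$, and let $u$ and all path cells hold $Y$. This defines the loads, which all lie between $q-1$ and $q+1$.

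At every path cell and selector, each held channel scores at least two and each other channel scores at most two. So the profile is an NE. At $u$, channels of $Y$ score two and channels of $X$ score one. An arrival at $u$ therefore leaves it holding $Y+x$ for some $x\in X$.

*Step 4: one lap.* Let $|B|=q$, $x\in X\setminus B$, $y\in Y\cap B$ and $B'=B+x-y$. For $0\le k\le\ell$, let $S(B,x,y,k)$ be the profile in which

$$b_u=B+x,\qquad b_w=B-y,\qquad b_{p_i}=\begin{cases}B',& i\le k,\\ B,& i>k.\end{cases}$$

The arrival produces $S(Y,x,y,0)$. For a given cell, let $t$ be the number of its neighbors among $p_1,\dots,p_k$. The scores in $S(B,x,y,k)$ are:

| Cell | $X\cap B$ | $(Y\cap B)-y$ | $x$ | $y$ | $(X\setminus B)-x$ | $Y\setminus B$ |
|---|---|---|---|---|---|---|
| $p_1$ | 5 | 3 | $3+t$ | $2-t$ | 2 | 0 |
| $p_2,\dots,p_{\ell-1},u,w$ | 3 | 2 | $1+t$ | $2-t$ | 1 | 0 |
| $p_\ell$ | 3 | 3 | $1+t$ | $2-t$ | 0 | 0 |

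Suppose $k<\ell$. The table gives three facts.

- For $i>k+1$, cell $p_i$ has $t=0$, and its set $B$ is optimal.
- For $i\le k+1$, the unique optimal set of $p_i$ is $B'$. At $p_{k+1}$, the current set $B$ falls short of it by exactly one.
- The selectors have $t\le1$. Cell $u$ holds only channels of score at least one and omits only channels of score at most one. The same is true for $w$ with two in place of one. Both are content.

Scores are integers, so the only improving move in the whole network is that of $p_{k+1}$ to $B'$. Thus the process goes from $S(B,x,y,0)$ to $S(B,x,y,\ell)$ in exactly $\ell$ rounds. We call this a *lap*.

*Step 5: the next lap.* Consider $S(B,x,y,\ell)$, and suppose $Y\cap B'\ne\emptyset$. Then also $X\setminus B'\neq\emptyset$, because $|X|\ge q$. By the table, all path cells are content.

The selectors now have $t=2$. The optimal sets of $u$ are $B'+x'$ with $x'\in X\setminus B'$. The optimal sets of $w$ are $B'-y'$ with $y'\in Y\cap B'$. Each selector is exactly one short of its optimum, so these are the only improving moves.

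A move by one selector does not change the scores of the other. Among the path cells it affects only $p_1$ and $p_\ell$, and these stay content:

- If only $u$ has moved, then $b_u=B'+x'$ and $b_w=B'-x$. At $p_1$, channels in $B'$ score at least three and the others score at most three.
- If only $w$ has moved, then $b_u=B'+y$ and $b_w=B'-y'$. At $p_1$, channels in $B'$ score at least two and the others score at most two.
- In both cases, channels in $B'$ score at least two at $p_\ell$ and the others score at most one.

Hence both selectors move before any other cell does, and the process reaches $S(B',x',y',0)$. Each lap lowers $|Y\cap B|$ by one, starting from $q$. The process therefore completes $q$ laps and takes at least $q\ell$ rounds. This proves (i).

For (ii), let $K_n$ denote the loads before the arrival. The arrival raises $\Psi$ by at most $\Delta$, since the cell could simply add one channel. Every later profile satisfies $|a_n\cap a_j|\ge\max\{0,K_n+K_j-M\}$ on each edge. Moreover,

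$$\frac{K_nK_j}{M}-\max\{0,K_n+K_j-M\}=\frac{\min\{K_nK_j,\,(M-K_n)(M-K_j)\}}{M}\le\frac M4 .$$

By (2), $\Psi$ can fall by at most $|E|M/4+\Delta$ in total. It falls by at least one per round. ∎

Three consequences of Theorem 1 are worth noting.

- Parallel updating gains almost nothing on this network. At most two cells are ever discontent, and they are not neighbors. The bound thus persists even if neighbors may move together.
- With $r=3$, a fixed network of 49 cells needs at least $21\lfloor M/2\rfloor$ rounds. No convergence bound can depend on the topology alone.
- With $M=5$, all loads lie in $\{1,2,3\}$, as in the convergence simulations of [1]. Recovery then takes at least $N-7$ rounds.

### B. Distance to the Nearest Equilibrium

Theorem 1 restricts how cells move. The next bound has no such restriction.

**Theorem 2.** *Let $M=3q$ and $N=6\ell+14$ with integers $q\ge1$ and $\ell\ge3$. There is a network of $N$ cells with $\Delta=4$, loads in $\{q,2q\}$, and an NE $a$ with the following property. After one arrival at a suitable cell, every NE $a'$ for the new loads satisfies*

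$$H(a,a')\ge\frac{(N-14)M}{72}.$$

*Proof:* *Step 1: the network.* There are two *arms*. Each consists of three paths, one middle and two outer, whose cells are indexed by columns $0,\dots,\ell+1$. In each of the columns $1,\dots,\ell$, the three cells form a triangle. Let $v_i$ and $g_i$ be the middle cells of columns $0$ and $1$ in arm $i$. Two further cells $u_1,u_2$ are adjacent to $v_1$ and $v_2$ only. The cells $v_1,u_1,v_2,u_2$ form a four-cycle, which we call the *hub*.

To realize this graph with $d_0=1.3$, place $u_1,u_2$ at $(0,\pm0.7)$. In arm 1, place

- the middle cells at $(1+1.2t,0)$ for $0\le t\le\ell+1$;
- the outer cells of columns $1\le t\le\ell$ at $(1+1.2t,\pm0.6)$;
- the outer cells of columns $0$ and $\ell+1$ at $(2.2,\pm1.8)$ and $(1+1.2\ell,\pm1.8)$, respectively.

Arm 2 is the reflection of arm 1 in the vertical axis.

*Step 2: the equilibrium.* Partition $\mathcal M$ into sets $A_1,A_2,C$ of size $q$. Cell $u_i$ uses $A_i\cup C$, and $v_i$ uses $A_i$. The remaining cells of arm $i$ use the following sets.

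| | Middle cell | Outer cells |
|---|---|---|
| Even column | $A_1\cup A_2$ | $A_i$ |
| Odd column | $C$ | $C\cup A_{3-i}$ |

A cell in columns $1,\dots,\ell$ of arm $i$ has interference two on all of $A_i\cup C$. On $A_{3-i}$, its interference is at most one if it uses these channels and at least three otherwise. The cells of degree one have $s_n=0$.

Each hub cell has interference one on $A_1\cup A_2$. On $C$, the interference is zero at $u_i$ and three at $v_i$. So (1) holds everywhere, and $a$ is an NE.

Let the arrival occur at $u_1$, and let $a'$ be any NE for the new loads. From now on, all interference values refer to $a'$.

*Step 3: the arms are rigid.* Call a channel of $A_i\cup C$ *intact* in a column of arm $i$ if the same cells of that column use it in $a'$ as in $a$.

Suppose a channel of $A_i$ and a channel of $C$ are both intact in column $t$, where $1\le t\le\ell$. One of them, $c$, is used by all three cells of the column. The other, $c'$, is used by none. For each cell $n$ of the column, (1) gives

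$$2\le I_n(c)\le I_n(c')\le2 .$$

So neither neighbor of $n$ in columns $t\pm1$ uses $c$, and both use $c'$. Thus both channels are intact in columns $t\pm1$. By induction, they are intact in the entire arm.

*Step 4: the hub cannot absorb the arrival.* Suppose, for a contradiction, that each arm $i$ has a column among $1,\dots,\ell$ whose set $Z_i\subseteq A_i\cup C$ of non-intact channels has size less than $q/4$. Both $A_i\setminus Z_i$ and $C\setminus Z_i$ are nonempty. By Step 3, all their channels are intact in columns $0$ and $1$. Hence:

- $v_i$ uses all of $A_i\setminus Z_i$ and none of $C\setminus Z_i$;
- $g_i$ uses all of $C\setminus Z_i$ and none of $A_i\setminus Z_i$.

Both cells have load $q$, so together they use at most $|Z_i|$ channels of $A_{3-i}$.

Let $A_i^*$ consist of the channels of $A_i$ that are used by $v_i$ and by none of $v_{3-i},g_1,g_2$. Let $C^*=C\setminus(Z_1\cup Z_2)$ and $R=A_1^*\cup A_2^*\cup C^*$. Then

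$$|R|\ge3q-2|Z_1|-2|Z_2|>2q. \tag{3}$$

In particular, $A_1^*$ and $A_2^*$ are nonempty. At $u_1$ and $u_2$, the interference is one on $A_1^*\cup A_2^*$ and zero on $C^*$.

The hub has total load $2M+1$, so some channel is used by at least three hub cells. One of these cells, $n$, is adjacent to two others and has interference at least two on that channel. By (1), $n$ uses every channel on which its interference is at most one. There are two cases.

- Suppose $n$ is $u_1$ or $u_2$. Then $n$ uses all of $R$, and also a channel of interference two. By (3), its load exceeds $2q+1$, which is false.
- Suppose $n=v_1$; the case $n=v_2$ is symmetric. A channel of $A_2^*$ is used by neither $v_1$ nor $g_1$, so both $u_1$ and $u_2$ must use it. Then $v_2$ has interference two on a channel that it uses. The same argument applied to $v_2$ shows that $u_1$ and $u_2$ use all of $A_1^*$. Since $u_2$ uses a channel of interference one, it also uses all of $C^*$. By (3), its load exceeds $2q$, which is false.

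Therefore one arm has at least $q/4$ non-intact channels in each of its columns $1,\dots,\ell$. This gives $H(a,a')\ge\ell q/4=(N-14)M/72$. ∎

Since $H\le NM$ always holds, the order of this bound is optimal.

### C. Cooperative Recovery

The number of reassignments in Theorem 2 cannot be avoided, but the number of rounds in Theorem 1 can. We use the location-aware LOCAL model, as in [7]. Each cell knows its position, $d_0$, $M$ and $\Delta$. In one round it exchanges messages of any size with its neighbors, and local computation is free.

The algorithm combines shifted grids [8] with an idea of Balliu et al. [4]: each phase demands a larger gain per change than the one before, which protects earlier work. Their bound for general graphs is polynomial in the largest gain of one move, which here grows linearly with $M$. We charge for each changed channel rather than for each changed cell, and this makes the dependence on $M$ polylogarithmic.

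Assume $\Delta\ge1$ and $M\ge2$. Let $\rho$ be the least positive integer with

$$\Big(1+\frac1{6\Delta}\Big)^{\rho}>M(\Delta+1)(2\rho+1)^2. \tag{4}$$

Then $\rho=O(\Delta\log(\Delta M))$. Put $D=(4\rho+5)d_0$.

---

**Algorithm 1:** *Three-phase cooperative recovery*

**1) Initialization:** Start from any profile $a$.

**2) For $h=0,1,2$:**

- Draw the horizontal and vertical lines whose coordinate lies in $hD+3D\mathbb Z$. Let $S_h$ be the set of cells at distance at least $d_0/2$ from all these lines.
- Replace $a$ by a profile $a'$ that minimizes $\Psi(a')+\frac h6H(a,a')$ among the profiles that agree with $a$ outside $S_h$.

---

**Theorem 3.** *For every network in the plane, all loads and every initial profile, Algorithm 1 outputs an NE. It takes $O(\Delta^2\log^2(\Delta M))$ rounds in the location-aware LOCAL model.*

*Proof:* Cells of $S_h$ in different grid squares are not neighbors. The minimization splits over the connected components of $S_h$, and each component lies in a square of side $3D$. Such a square contains $O(\rho^2)$ pairwise non-neighboring cells. Alternate cells of a shortest path are pairwise non-neighboring, so each component has diameter $O(\rho^2)$. It can thus collect its data and solve its part in $O(\rho^2)$ rounds.

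Call $a$ *$\lambda$-stable on $T$* if $\Psi(a'')+\lambda H(a,a'')\ge\Psi(a)$ for every $a''$ that agrees with $a$ outside $T$. This property passes to subsets of $T$ and to larger $\lambda$. It depends only on the actions in $T$ and in the set $\partial T$ of outside neighbors of $T$. By the triangle inequality for $H$, the output of phase $h$ is $(h/6)$-stable on $S_h$.

Let $V(n,k)$ be the set of cells within $k$ hops of $n$. By comparing disk areas, it contains at most $(2k+1)^2$ pairwise non-neighboring cells. Hence $|V(n,k)|\le(\Delta+1)(2k+1)^2$.

*Claim: if $a$ is $\lambda$-stable on $V(n,\rho)$, then a phase with penalty $\lambda+1/6$ does not change $a_n$.*

Let $a'$ be the output of the phase, and put $m(T)=\sum_{j\in T}|a_j\triangle a'_j|$. Fix $T=V(n,k)$ with $k<\rho$. Let $a^{\rm in}$ equal $a'$ on $T$ and $a$ elsewhere. Let $a^{\rm out}$ equal $a$ on $T$ and $a'$ elsewhere. The stability of $a$ and the optimality of $a'$ give

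$$\Psi(a^{\rm in})\ge\Psi(a)-\lambda\, m(T),\qquad \Psi(a^{\rm out})\ge\Psi(a')+(\lambda+\tfrac16)\,m(T).$$

Let $\delta_j$ be the indicator vector of $a'_j$ minus that of $a_j$. Adding the two inequalities, we obtain

$$\frac{m(T)}6\le\Psi(a^{\rm in})+\Psi(a^{\rm out})-\Psi(a)-\Psi(a')=-\sum_{i\in T}\ \sum_{j\in\mathcal J_i\setminus T}\langle\delta_i,\delta_j\rangle\le\Delta\, m(\partial T).$$

So $m(V(n,k+1))\ge(1+\frac1{6\Delta})\,m(V(n,k))$. If $a'_n\ne a_n$, then (4) yields $m(V(n,\rho))>M|V(n,\rho)|$, which is impossible. The claim follows.

Now fix a cell $n$. Each of its two coordinates is closer than $D/2$ to the lines of at most one phase. So in some phase $h$, it is at distance at least $D/2$ from all lines, and $V(n,2\rho+2)\subseteq S_h$.

By the claim, if the profile is stable on $V(n,k)$, the next phase changes nothing in $V(n,k-\rho)$. Stability then persists on $V(n,k-\rho-1)$. At most two phases follow phase $h$, so the final profile is $(1/3)$-stable on $\{n\}$.

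If $n$ violated (1), one exchange would lower $\Psi$ by at least one at a penalty of only $2/3$. Hence $n$ is content. ∎

**Remark.** Theorem 3 counts communication rounds only. We make no claim about the cost of the local minimizations. Individual cells may be worse off after a phase, so Algorithm 1 is not an improvement process.

## IV. Random Initialization and Discussion

Theorems 1 and 2 start from specially chosen equilibria. The hub of Theorem 2 shows that linear growth in $M$ also arises from a random start. Call a best response *lazy* if no other best response keeps more of the cell's current channels. On a four-cycle, the contention mechanism of [1] selects one discontent cell per round, uniformly at random.

**Theorem 4.** *Let $M$ be even, and let four cells form a four-cycle with loads $M/2$, $M/2$, $M/2$ and $M/2+1$. Start from independent uniformly random actions. In each round, let a uniformly random discontent cell play a uniformly random lazy best response. With probability tending to one as $M\to\infty$, reaching an NE takes at least $M/40$ rounds.*

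*Proof:* The *type* of a channel is the set of cells that use it. Call the four types consisting of two adjacent cells *mixed*. Every cell has interference one on a mixed channel.

The total load is $2M+1$, so some cell uses a channel of interference two. At an NE, this cell must use every mixed channel. Thus a profile in which all four mixed types occur is not an NE.

Write $\bar n$ for the cell opposite $n$, and $\#(T)$ for the number of channels of type $T$. Define

$$z_n=\#(\mathcal N\setminus\{\bar n\})-\#(\{\bar n\}),\qquad Z=\sum_n\max\{-z_n,0\}.$$

Call a profile *regular* if the types $\emptyset$ and $\mathcal N$ do not occur, each mixed type has at least $M/32$ channels, and $Z+1\le M/32$. In a regular profile, counting the total load gives $\sum_nz_n=1$. Hence $\sum_n|z_n|=2Z+1$ and $|z_n|\le Z+1$.

*The first move.* Initially, each of the 16 type counts has mean $M/16+O(1)$. Its variance is at most $M$, because the indicators of different channels are negatively correlated. By Chebyshev's inequality, all counts are $M/16+O(M^{2/3})$ with probability $1-o(1)$. Assume this event.

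The first mover drops all its channels of interference two and takes all channels of interference zero. To keep its load, it changes $O(M^{2/3})$ channels of interference one. Apart from these last changes, the move fixes the mixed types and commutes with complementing a type. It also removes the types $\emptyset$ and $\mathcal N$. So for large $M$ the resulting profile is regular, has $Z=O(M^{2/3})$, and has $M/16-O(M^{2/3})$ or more channels of each mixed type.

*A move from a regular profile.* Let $n$ move, and let $j,\bar j$ be its neighbors. The channels of interference two that $n$ drops are those of type $\mathcal N\setminus\{\bar n\}$. The channels of interference zero that it takes are those of type $\{\bar n\}$.

If $z_n\ge0$, it also takes $z_n$ uniformly random channels of interference one that it did not use. Taking a channel of type $\{j,\bar n\}$ or $\{\bar j\}$ raises $z_j$ by one. The other two possible types raise $z_{\bar j}$ by one. If $z_n<0$, the same holds with complementary types, dropping in place of taking, and lowering in place of raising.

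Thus the move sets $z_n$ to zero and splits its old value, in two parts of the same sign, between $j$ and $\bar j$. It leaves $z_{\bar n}$ unchanged and creates no channel of type $\emptyset$ or $\mathcal N$. Consequently $Z$ does not increase, and at most $Z+1$ mixed channels are lost.

Each mixed type has at least $M/32$ channels. So if $z_n\ne0$, a given neighbor receives in expectation at least a fraction $1/32$ of $z_n$. It therefore receives at least a fraction $1/64$ with probability at least $1/64$.

*Decay of $Z$.* Let $\tau$ be the first round whose resulting profile is not regular. Let $Z_t$ be the value of $Z$ after round $t$ for $1\le t<\tau$, and put $Z_t=0$ for $t\ge\tau$.

If $Z_t>0$, there are cells $n,n'$ with $z_n\ge Z_t/4$ and $z_{n'}\le-Z_t/4$. In a regular profile, every cell with nonzero $z$ is discontent. Consider the following event.

- If $n$ and $n'$ are adjacent: $n$ moves next and sends at least $1/64$ of its value to $n'$.
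- If they are opposite: $n$ and then $n'$ move, and each sends at least $1/64$ of its value to one fixed common neighbor.

With probability at least $2^{-16}$, either this event occurs or regularity is lost within two rounds. On the event, positive and negative amounts of size at least $Z_t/256$ cancel. Hence, conditionally on the past,

$$\mathbb E[Z_{t+2}]\le(1-2^{-24})\,Z_t .$$

It follows that $\mathbb E\sum_{t\ge1}Z_t=O(M^{2/3})$. By Markov's inequality, $\sum_{t\ge1} Z_t\le M^{3/4}$ with probability $1-o(1)$.

Regularity can fail only after some mixed type has lost at least $M/32-O(M^{2/3})$ channels since round 1. The loss up to round $\tau$ is at most $\tau+\sum_tZ_t$. So $\tau\ge M/32-o(M)$ with probability $1-o(1)$. No regular profile is an NE, which proves the theorem. ∎

The scope of these results is as follows. They do not contradict the simulations of [1], which use small loads and networks of moderate size. The delay in Theorem 1 also cannot recur at every arrival: the proof of part (ii) bounds the total time for $T$ successive arrivals by $|E|M/4+T\Delta$. Theorem 4, unlike Theorem 1, assumes a particular tie-breaking rule.

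We have not determined whether $\Omega(NM)$ rounds can be forced from a random start. We also leave open whether cooperative algorithms need any dependence on $M$.

## V. Conclusion

This letter determined the worst-case cost of one arrival in the load-aware spectrum access game on bounded-degree networks in the plane. Selfish recovery takes $\Theta(NM)$ rounds, so no contention mechanism or tie-breaking rule improves the order of the potential bound. Restoring an exact equilibrium by any method can require $\Theta(NM)$ reassignments. Cooperation among cells that know their positions reduces the number of communication rounds to $O(\log^2M)$, independently of the network size.
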